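# Differential equations of the second characteristic function: real roots and independent sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALGECAF algorithm of Comon and Rajih finds a homogeneous polynomial $q$ such that $q(\partial)$ annihilates the second characteristic function (c.f.) of the observation, and reads the source directions from the roots of $q$. We ask what such an equation implies when no mixture model is assumed. If it holds near the origin and $q$ has no real root, we prove that the observation is Gaussian, in any dimension and without any moment assumption. This extends the theorems of Marcinkiewicz and Ostrovskii to all homogeneous elliptic operators with constant coefficients. Consequently, for every non-Gaussian vector with finite moments of order $d$, the $d$th derivatives of the second c.f. span a space containing a real rank-one tensor.

We then consider vectors with $\mathrm E\exp|x|^p<\infty$ for some $p>2$. With three sensors, a single equation without real linear factor forces such a vector to be a mixture of at most countably many independent sources. With four sensors, this is true for the wave operator and false for its square.

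*Keywords:* Blind identification; Characteristic function; Marcinkiewicz theorem; Cumulants; Elliptic equations; Wave equation

## 1. Introduction

Let $x=\sum_n a_ns_n$ be a mixture of independent scalar sources received on $P$ sensors. Its second c.f. is $\Psi_x(u)=\sum_n\psi_n(a_n\cdot u)$, so that

$$q(\partial)\Psi_x=0\quad\text{near the origin}\tag{1}$$

for every homogeneous polynomial $q$ vanishing at the $a_n$. Comon and Rajih [1], following Taleb [2], estimate $q$ from the data and compute its roots. Their second algorithm, ALESCAF, fits rank-one tensors to the third derivatives of $\Psi_x$.

Both procedures can be applied to any data, which raises the question of which laws solve (1). In particular, can a non-Gaussian observation satisfy (1) exactly, although no root of $q$ is a real direction? And if $q$ has a continuum of real roots, does (1) still reveal individual sources?

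Classical identifiability theory starts from a mixture and proves its uniqueness [3,4]. Independence has been weakened to vanishing patterns of cumulants [5,6], and to factorizations of the c.f. [7]. Those conditions are expressed through finitely many real directions, whereas in (1) there may be none, or a whole cone.

The closest result on the first question is the theorem of Marcinkiewicz [8]: a polynomial second c.f. is Gaussian. Ostrovskii [9] and Zimogljad [10] replaced polynomials by entire functions of subexponential growth, and Eremenko and Fryntov [11] gave a stable version. These theorems constrain $\Psi_x$ itself. Theorem 4 below reaches the same conclusion by constraining only the single function $q(\partial)\Psi_x$, and this is possible exactly when $q$ has no real root. Particular differential equations characterizing the standard Gaussian law have also been used for testing [12,13].

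For sub-Gaussian data, the first question reduces to Liouville's theorem for tempered distributions. The difficulty is that (1) is local, and local solutions of elliptic equations usually have singularities. Theorem 3 excludes them by following the complex zeros of the Laplace transform up to the boundary of its domain.

The second question is answered in Theorem 14, under the tail condition of the abstract, for three sensors and for the wave equation with four. All statements concern exact statistics; finite grids and finite samples are not studied.

## 2. Assumptions and notation

The vector $x$ takes its values in $\mathbb R^P$, and $\Psi_x(u)=\log\mathrm E\,e^{\jmath u\cdot x}$ is defined on a small ball $\Omega$ around the origin, with $\jmath=\sqrt{-1}$. The product $a\cdot b$ is bilinear, also for complex vectors. Gaussian laws may be degenerate. Derivatives of $\Psi_x$ are taken in the sense of distributions. The letter $c$ denotes constants that may change from line to line.

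Throughout, $q$ is a nonzero *form*, that is, a homogeneous polynomial, of degree $N\ge1$ and with complex coefficients. A *real root* is a vector $a\in\mathbb R^P\setminus\{0\}$ with $q(a)=0$. The following hypotheses are used only where stated:

- **H1** $q$ has no real root.
- **H2** $\mathrm E\exp|x|^p<\infty$ for some $p>2$.
- **H3** Either $P=3$ and $q$ has no real linear factor, or $P=4$ and $q(t)=t_1^2-t_2^2-t_3^2-t_4^2$.

Let $F(t)=\mathrm E\,e^{t\cdot x}$, let $\mathcal C$ be the interior of the convex set $\{t\in\mathbb R^P:F(t)<\infty\}$, and let $K=\log F$ on $\mathcal C$. The function $F$ is holomorphic in the tube $\mathcal T=\mathcal C+\jmath\mathbb R^P$, with zero set $Z$. Hence

$$G=q(\partial)K$$

is meromorphic in $\mathcal T$. A *normal* to $Z$ at a regular point is the complex gradient of a local equation of $Z$. For an entire function $g$, $M(R,g)$ is the maximum of $|g|$ on the complex ball of radius $R$.

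The classical results R1–R7 that we use are stated in Appendix A. Both parts of the paper rest on the following observation.

**Lemma 1.** *Suppose that $G$ is holomorphic near a regular point of $Z$. Choose linear coordinates $t=(z,w)\in\mathbb C\times\mathbb C^{P-1}$ in which $Z$ is locally given by $z+\eta(w)=0$. Then, for all $\varepsilon$,*

$$q(1,\nabla\eta+\varepsilon\nabla_w)\,1=0,\tag{2}$$

*where the commuting operators $\partial_j\eta+\varepsilon\partial_j$ act on the constant function $1$. In particular, the normals to $Z$ near this point are roots of $q$.*

**Proof.** By the chain rule,

$$q(\partial)\,\varphi(z+\eta)=\sum_{j=1}^Nc_j(w)\,\varphi^{(j)}(z+\eta),$$

where the $c_j$ do not depend on $\varphi$. Locally $F$ is a power of $z+\eta$ times a nonvanishing function. Take $\varphi=\log$: since $G$ has no pole, every $c_j$ vanishes. Taking $\varphi=\exp(\cdot/\varepsilon)$ now gives (2), and $\varepsilon\to0$ gives $q(1,\nabla\eta)=0$. □

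## 3. Equations without real roots: Gaussian solutions

### 3.1. The domain of the Laplace transform

Let $n=P-1\ge1$, write $t=(z,w)$, and suppose $q(e_1)\ne0$. By homogeneity there is $L\ge1$ such that every complex root $\nu=(\nu_1,\nu')$ satisfies

$$|\nu_1|\le L|\nu'|.\tag{3}$$

Let $G$ be holomorphic in an open set $D\subset\mathcal T$. By Lemma 1, $Z\cap D$ contains no piece of a hyperplane $z=\text{const}$. With $U=\log|F|$, we may therefore define the measures

$$\mu_z=\sum_j\partial_{w_j}\partial_{\bar w_j}U(z,\cdot).$$

Up to a constant, $\mu_z$ is the area of the slice $\{w:F(z,w)=0\}$, counted with multiplicity (R1). We first show that this area moves at speed at most $L$ when $z$ varies. Balls $B(w_0,r)$ are open balls of $\mathbb C^n$.

**Lemma 2.** *If $D$ contains the truncated cone*

$$\{(z,w):z\in[z',z''],\ |w-w_0|\le r+L|z-z'|\},$$

*then $\mu_{z'}(B(w_0,r))\le\mu_{z''}(B(w_0,r+L|z''-z'|))$.*

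**Proof.** Translate and rotate the variable $z$ so that $z'=0$ and $z''>0$; this preserves (3). By R1, the complex Hessian of $U$ is $(\nu_j\bar\nu_k)$ times a positive measure, where $\nu$ is the unit normal to $Z$. Put

$$\mu=\sum_jU_{w_j\bar w_j},\qquad J=(U_{z\bar w_j})_{1\le j\le n}.$$

Lemma 1 and (3) give $|J|\le L\mu$. Moreover $\partial_z\mu=\sum_j\partial_{w_j}J_j$. With $\sigma=\operatorname{Re}z$, and $J$ viewed in $\mathbb R^{2n}$, the real part of this identity reads $\partial_\sigma\mu=\operatorname{div}_wJ$.

Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,r-2\varepsilon]$ and to $0$ on $[r-\varepsilon,\infty)$. Put $\chi=\chi_0(|w-w_0|-L\sigma)$ and

$$m(z)=\int\chi\,d\mu_z=\tfrac14\int U\,\Delta_w\chi\,dw.$$

This function is continuous on a thin rectangle around $[0,z'']$, because $z\mapsto U(z,\cdot)$ is continuous in $L^1_{\rm loc}$. In the sense of distributions,

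$$\partial_\sigma m=\int_w(\partial_\sigma\chi\;\mu-\nabla_w\chi\cdot J)\ \ge\ \int_w|\chi_0'|\,(L\mu-|J|)\ \ge\ 0.$$

Hence $m(0)\le m(z'')$, and we let $\varepsilon\to0$. □

**Theorem 3.** *Let $t_0\in\partial\mathcal C$ lie on the boundary of an open ball contained in $\mathcal C$, and let $\nu$ be the inward normal of this ball at $t_0$. If $q(\nu)\neq0$, then $G$ has no holomorphic extension to a complex neighborhood of $t_0$.*

**Proof.** First, $K$ itself has no such extension. Indeed, $F(t_0+\lambda\nu)$ is the Laplace transform in $\lambda$ of a positive measure. It is finite for small $\lambda>0$, and infinite for $\lambda<0$, since otherwise $t_0\in\mathcal C$. By R6 it is singular at $\lambda=0$. This settles the case $P=1$.

Let $P\ge2$, and suppose that $G$ extends. After a similarity of the variable $t$, we have $t_0=0$ and $\nu=e_1$. Near $0$, $\mathcal C=\{z>h(w)\}$ with $h$ convex and $0\le h(w)\le|w|^2$. By convexity, $h$ is $4r$-Lipschitz on $|w|\le r$ for small $r$. Let $D$ be the intersection of $\mathcal T$ with a small complex ball around $0$.

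*Step 1: the slices have bounded density.* For large $k$, put

$$r_k=2^{-k},\qquad z_k=5r_k^2,\qquad\theta_k=\mu_{z_k}(B(0,r_k))/r_k^{2n-2}.$$

Apply Lemma 2 with $z'=z_{k+1}$, $z''=z_k$, $w_0=0$ and $r=r_{k+1}$. The cone lies in $D$, because on it $|w|\le r_{k+1}+Lz_k\le r_k$ and $z\ge z_{k+1}>r_k^2$. Together with the monotonicity in R1, this gives

$$\theta_{k+1}\le\frac{\mu_{z_k}(B(0,r_{k+1}+Lz_k))}{r_{k+1}^{2n-2}}\le(1+10Lr_k)^{2n-2}\,\theta_k.$$

Since $\sum r_k<\infty$, the sequence $\theta_k$ is bounded.

*Step 2: the slices have holes.* The sets $Z_k=\{\omega\in B(0,1):F(z_k,r_k\omega)=0\}$ thus have bounded area. By R2, a subsequence converges to a proper analytic subset of the ball. Such a set contains no open piece of $\mathbb R^n$. Hence there are a real $\omega_0$ with $|\omega_0|<1/4$, and $\delta\in(0,1/4)$, such that $B(\omega_0,\delta)$ misses $Z_k$ for infinitely many $k$.

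Fix such a $k$, so large that $20Lr_k<\delta$ and that $q(1,v)\ne0$ whenever $|v|\le4r_k$. With $w_0=r_k\omega_0$, we have

$$\mu_{z_k}(B(w_0,\delta r_k))=0.\tag{4}$$

*Step 3: the hole reaches the boundary.* Let $t_*=(h(w_0),w_0)\in\partial\mathcal C$, and let $(z',w')\in\mathcal T$ be close to $t_*$. Consider the cone of Lemma 2 with center $w'$, end $z''=z_k$ and small $r$. Its radius is at most $2Lz_k<\delta r_k/2$, so $w\in B(w_0,\delta r_k)$ throughout the cone.

Since $h(w_0)<z_k$, we have $|z-z'|\le2\operatorname{Re}(z-z')$ on $[z',z_k]$. Since $h(\operatorname{Re}w')<\operatorname{Re}z'$, we obtain on the cone, for $r$ small enough,

$$h(\operatorname{Re}w)\le h(\operatorname{Re}w')+4r_kr+8Lr_k\operatorname{Re}(z-z')<\operatorname{Re}z.$$

So the cone lies in $D$. Lemma 2 and (4) give $\mu_{z'}(B(w',r))=0$, whence $F(z',w')\neq0$.

*Step 4: continuation.* It follows that $K=\log F$ is holomorphic in the convex set formed by the points of $\mathcal T$ in a small ball around $t_*$. Take a point of $\mathcal C$ very close to $t_*$, and a nearest point $t_{**}$ of $\partial\mathcal C$. An inner ball touches $\partial\mathcal C$ at $t_{**}$. Its normal is proportional to $(1,v)$ with $|v|\le4r_k$, so it is not a root of $q$.

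Apply R4 to the equation $q(\partial)K=G$ in the tube over this ball, near $t_{**}$. It extends $K$ to a neighborhood of $t_{**}$, contradicting the first paragraph. □

### 3.2. Gaussianity

**Theorem 4.** *Assume H1, and let $x$ be any random vector. Suppose that $q(\partial)\Psi_x$ agrees near the origin with an entire function $g$ such that*

$$\liminf_{R\to\infty}R^{-1}\log^+M(R,g)=0.\tag{5}$$

*Then $x$ is Gaussian. This applies in particular when $g$ is zero or a polynomial.*

**Proof.** Multiply $q$ by the form $\bar q$ with conjugate coefficients, and replace $g$ by $\bar q(\partial)g$. Condition (5) is preserved, by Cauchy's estimates. We may thus assume that $N$ is even and $q>0$ on $\mathbb R^P\setminus\{0\}$.

By R5, $\Psi_x$ is analytic near $0$. By R6, $0\in\mathcal C$ and $\Psi_x(u)=K(\jmath u)$. Therefore $G(t)=\jmath^{-N}g(-\jmath t)$ is entire. If $\mathcal C$ had a boundary, its point nearest to $0$ would contradict Theorem 3. So $\mathcal C=\mathbb R^P$. Center $x$; then $K\ge0$ by Jensen's inequality.

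We bound $K$ by a test function, as is usual for nonnegative solutions [14]. Let $\varphi(t)=(1-|t|^2)_+^{N+1}$. Inside the unit ball,

$$q(\partial)\varphi=2^N(N+1)!\,(1-|t|^2)\,q(t)+O\big((1-|t|^2)^2\big).$$

This is positive on some shell $\theta\le|t|<1$, with $\theta>0$. Integration by parts gives

$$\int K(Rt)\,q(\partial)\varphi(t)\,dt=R^N\int G(Rt)\,\varphi(t)\,dt.$$

Fix $\theta'\in(\theta,1)$ and put $I(R)=\int_{|t|<R}K$. Since $K\ge0$, we obtain

$$I(\theta'R)\le c\,I(\theta R)+c\,R^{N+P}M(R,G).$$

Iterating $O(\log R)$ times yields

$$I(\theta'R)\le cR^c\,(1+M(R,G)),\qquad R\ge1.\tag{6}$$

To pass to complex values, consider the Banach space of pairs $(k,\gamma)$ with $q(\partial)k=\gamma$, where $k$ is integrable on the real unit ball and $\gamma$ is bounded and holomorphic on the complex one. By R5 each $k$ is analytic. By the closed graph theorem each $\partial^\alpha k(0)$ is a continuous functional. The closed, convex, symmetric sets

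$$\{(k,\gamma):|\partial^\alpha k(0)|\le l^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\},\qquad l=1,2,\dots,$$

cover the space. By Baire's theorem one of them contains a ball around $0$, so that

$$|\partial^\alpha k(0)|\le c^{|\alpha|+1}\alpha!\,(\|k\|_1+\|\gamma\|_\infty).$$

Apply this to $k(t)=K(\theta'Rt)$ and use (6). It follows that $K$ is entire and that, for some $\delta>0$,

$$M(\delta R,K)\le cR^c\,(1+M(R,G)),\qquad R\ge1.$$

Thus $K$ satisfies (5). By R7 every projection $v\cdot x$ is Gaussian, and so is $x$. □

**Remark 5.** Both hypotheses are sharp. If $q$ has a real root $a$, then $x=as$ solves (1) for every source $s$. If $s$ is Poisson and $a$ is small, then $q(\partial)\Psi_{as}$ is a multiple of $e^{\jmath a\cdot u}$, whose exponential type is arbitrarily small.

When the grid of [1] is reduced to the origin, only cumulants are available. They do not determine $\Psi_x$ in general, so this case needs a further argument. Let $\kappa_d(t)$ be the $d$th cumulant of $t\cdot x$, a form of degree $d$ in $t$, and put

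$$\gamma_d=\max_{v\in\mathbb R^P,\ |v|=1}|q(\partial)\kappa_d(v)|.$$

**Theorem 6.** *Assume H1, and that all moments of $x$ are finite. If $\gamma_d^{1/d}\to0$, in particular if $q(\partial)\kappa_d=0$ for all large $d$, then $x$ is Gaussian.*

**Proof.** For forms of degree at most $d$, the maximum on the real sphere and the sum of the moduli of the coefficients are comparable within a factor $c^d$. Hence the hypothesis survives multiplication of $q$ by $\bar q$, and $\sum_dq(\partial)\kappa_d/d!$ is an entire function satisfying (5). By Theorem 4, it suffices to prove that $0\in\mathcal C$. We may assume that $x$ is centered, that $N$ is even and that $q(t)\ge|t|^N$.

Put $b_j=\max_{|v|=1}\mathrm E|v\cdot x|^j$. For even $d\ge N$ and $|v|=1$,

$$\mathrm E(v\cdot x)^d\le\mathrm E\{q(x)(v\cdot x)^{d-N}\}.$$

Expand $q$ in monomials, and compare each joint moment on the right with the corresponding joint cumulant. These cumulants add up to $\frac{(d-N)!}{d!}q(\partial)\kappa_d(v)$. The moment–cumulant formula and Hölder's inequality give

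$$b_d\le\gamma_d+c_q\sum_\pi(|\pi|-1)!\prod_{\beta\in\pi}b_{|\beta|}.\tag{7}$$

Here $c_q\ge1$ is the sum of the moduli of the coefficients of $q$, and $\pi$ runs over the partitions of $\{1,\dots,d\}$ with at least two blocks and no singleton. Only $b_2,\dots,b_{d-2}$ occur on the right.

For $\lambda>0$ and even $d$, let $B_d=\sum_{2\le j\le d}b_j\lambda^j/j!$, with $B_0=0$. Since $b_j^2\le b_{j-1}b_{j+1}$, each odd term is at most the sum of its two neighbors. So $B_d$ is at most three times its even part, and (7) yields

$$B_{d+2}\le3\Gamma+3c_q\sum_{l\ge2}B_d^{\,l},\qquad\Gamma=\sum_{2\le j<N}\frac{b_j\lambda^j}{j!}+\sum_{j\ge N}\frac{\gamma_j\lambda^j}{j!}.$$

Choose $\lambda$ so small that $72c_q\Gamma\le1$. By induction, $B_d\le6\Gamma$ for all even $d$. Hence $\mathrm E\,e^{\lambda|v\cdot x|}<\infty$ for all unit vectors $v$. □

**Example 7.** Take $q=(t_1^2+t_2^2)^m$, and let $y=x_1+\jmath x_2$ have finite moments. If every cumulant involving at least $m$ copies of $y$ and at least $m$ copies of $\bar y$ vanishes, then $(x_1,x_2)$ is Gaussian. Nothing is assumed about the remaining cumulants, which occur at every order.

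The next statement extends Janson's criterion [15], which requires all cumulants of high order to tend to zero.

**Corollary 8.** *Assume H1. Let $x^{(k)}$ be centered vectors with all moments finite, whose covariances tend to $\Sigma$. If $q(\partial)\kappa_d^{(k)}\to0$ for each $d\ge d_0$, then $x^{(k)}$ converges in law to $\mathcal N(0,\Sigma)$.*

**Proof.** Normalize $q$ as above. Since $b_2$ is bounded and $j\mapsto\log b_j$ is convex, the sum in (7) is $O\big((1+b_d)^{(d-4)/(d-2)}\big)$ for each fixed large even $d$. So every $b_d$ is bounded in $k$. Along any weakly convergent subsequence all moments therefore converge, and Theorem 6 applies to the limit. □

### 3.3. Consequences for identification

The model fitted by ALESCAF places the derivative tensors of $\Psi_x$ in the span of the tensors $a_n^{\otimes3}$. It turns out that their own span always contains one real rank-one tensor, whether or not the data are a mixture.

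**Corollary 9.** *Let $x$ be non-Gaussian, with finite moments of order $d\ge1$. Then the complex span of the tensors $\nabla^d\Psi_x(u)$, $u\in\Omega$, contains $a^{\otimes d}$ for some real $a\ne0$.*

**Proof.** The annihilator of this span consists of the forms of degree $d$ satisfying (1) on $\Omega$. Let $q_1,\dots,q_l$ be a basis of it. The tensor $a^{\otimes d}$ belongs to the span if and only if all $q_j(a)$ vanish. If there were no such real $a\neq 0$, the form $\sum_j\bar q_jq_j$ would satisfy H1 and (1), contradicting Theorem 4. □

For two sensors, we can say exactly which real polynomials with simple roots arise as the ideal output of ALGECAF.

**Corollary 10.** *Let $P=2$, and let $q$ be a real form of degree $N\ge3$ without repeated factor. There is a non-Gaussian $x$ for which the forms of degree $N$ satisfying (1) are exactly the multiples of $q$, if and only if $q$ has a real root.*

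**Proof.** Necessity follows from Theorem 4. Conversely, choose real coordinates in which $(1,0)$ is a root. For a pair of non-real roots $(\alpha\pm\jmath\beta,1)$, put

$$R(t)=(1+\delta\beta t_1)^2+\delta^2(\alpha t_1+t_2)^2.$$

This is the product of $1-\jmath\delta((\alpha+\jmath\beta)t_1+t_2)$ and of the polynomial with conjugate coefficients.

Let $f$ be the product of the logistic density $\ell(x_1)$ and of the standard Gaussian density of $x_2$. Since $\ell'/\ell$ and $\ell''/\ell$ are bounded,

$$R(-\partial)f/f=1+O(\delta)+\delta^2\big(x_2^2+O(|x_2|)\big).$$

For small $\delta>0$, $R(-\partial)f$ is therefore a probability density. Its Laplace transform is $R$ times that of $f$.

Add independent vectors of this kind, one for each conjugate pair, and one source uniform on $\{-1,1\}$ along each real root. Then $K$ is a quadratic polynomial plus $\sum_\nu k_\nu(\nu\cdot t)$, where $\nu$ runs over the $N$ roots and no $k_\nu$ is a polynomial. So $q$ satisfies (1).

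If another form $\tilde q$ of degree $N$ does, apply to $\tilde q(\partial)K=0$ the $N-1$ directional derivatives that cancel all terms but one. This gives $\tilde q(\nu)k_\nu^{(2N-1)}=0$ for each $\nu$. Hence $\tilde q$ is a multiple of $q$. □

## 4. Equations with real roots: mixture solutions

Here $q$ may have a continuum of real roots. For instance, the responses $(1,\cos\theta,\sin\theta)$ of a planar pressure–velocity sensor are roots of $t_1^2-t_2^2-t_3^2$.

### 4.1. The zero set

**Lemma 11.** *Let $Y\subset\mathbb C^P$ be an irreducible analytic hypersurface without real points. Suppose that, on an open piece of $Y$, the normals lie in a two-dimensional subspace $\Lambda$ that is not spanned by real vectors. Then $Y$ is a hyperplane.*

**Proof.** The vectors of the annihilator $\Lambda^\perp$ are tangent to the open piece. By irreducibility, $Y$ is invariant under translation by $\Lambda^\perp$. The real space $\operatorname{Im}\Lambda^\perp$ is the orthogonal complement of $\Lambda\cap\mathbb R^P$. As $Y$ has no real point, $\operatorname{Im}t\notin\operatorname{Im}\Lambda^\perp$ for every $t\in Y$.

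It follows that $\Lambda\cap\mathbb R^P$ is a line $\mathbb Ra$, and that $z=a\cdot t$ is never real on $Y$. By connectedness we may assume $\operatorname{Im}z>0$ on $Y$. Complete $z$ to coordinates $(z,w)$. By R3, the function

$$w\mapsto-\log\min\{|z+\jmath|:(z,w)\in Y\}$$

is plurisubharmonic on $\mathbb C^{P-1}$. It is bounded above, hence constant. So $|z+\jmath|$ attains a positive minimum on $Y$, and $z$ is constant on $Y$ by the maximum principle. □

The next proof uses the transport equation of geometrical optics. In the language of [16], identity (2) says that $\varphi(z+\eta)$ is an undistorted progressing wave.

**Lemma 12.** *Assume H3, and that $\mathcal C=\mathbb R^P$ and $G$ is entire. Then $Z$ is a union of hyperplanes $a\cdot t=\zeta$, where $a$ is a real root of $q$.*

**Proof.** A hyperplane without real points has a normal proportional to a real vector, which is a root by Lemma 1. So suppose that a component $Y$ of $Z$ is not a hyperplane. Write it locally as $z+\eta(w)=0$, with $S=\nabla^2\eta\ne0$. When $P=4$, permute the coordinates and multiply them by powers of $\jmath$, so that $q(1,y)=1-y\cdot y$.

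Factor $q(1,y)=r(y)^mr_1(y)$, with $r$ irreducible, not dividing $r_1$, and $r(\nabla\eta)\equiv0$. After shrinking the neighborhood, neither $r_1(\nabla\eta)$ nor $X=(\nabla r)(\nabla\eta)$ vanishes. This is clear for $P=4$. For $P=3$ it holds because $\nabla\eta$ takes infinitely many values on the plane curve $r=0$.

The Jacobian matrix of $X$ is $Q=(\nabla^2r)S$; let $\tau=\operatorname{tr}Q$. Differentiating $r(\nabla\eta)=0$ gives $SX=0$, hence $QX=0$. The divergence of the last identity is

$$X\cdot\nabla\tau=-\operatorname{tr}Q^2.\tag{8}$$

Next, $r(\nabla\eta+\varepsilon\nabla)=\varepsilon\mathcal L+O(\varepsilon^2)$, with $\mathcal L=X\cdot\nabla+\tau/2$. The coefficient of $\varepsilon^m$ in (2) therefore gives

$$\mathcal L^m1=0.\tag{9}$$

*Case $P=3$.* The $2\times2$ matrix $Q$ is singular, so $\operatorname{tr}Q^2=\tau^2$. By (8), $\mathcal L\tau^k=(\frac12-k)\tau^{k+1}$. Thus (9) reads

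$$\tau^m\prod_{k=0}^{m-1}\left(\tfrac12-k\right)=0,$$

and $\tau=0$. Now $S=\xi\xi^{\mathsf T}$ for a nonzero complex vector $\xi$ with $\xi\cdot X=0$. So $\xi$ is tangent to the curve $r=0$, and $\xi^{\mathsf T}(\nabla^2r)\xi=\tau=0$. This irreducible curve has infinitely many inflection points, and is therefore a line.

*Case $P=4$.* Here $m=1$ and we may take $r=1-y\cdot y$, so $Q=-2S$. By (9) and (8), $\operatorname{tr}S=\operatorname{tr}S^2=0$. The symmetric matrix $S$ annihilates $\nabla\eta$, and $\nabla\eta\cdot\nabla\eta=1$. It is thus nilpotent on the complementary plane $(\nabla\eta)^\perp$. Hence it has rank one, and $S=\xi\xi^{\mathsf T}$ with $\xi\cdot\xi=0$.

So $\nabla\eta$ describes a curve $y(\theta)$ with $y\cdot y=1$ and $y'\cdot y'=0$. Both $y'$ and $y''$ are orthogonal to the independent vectors $y,y'$ of $\mathbb C^3$. They are therefore proportional, and the curve is again a line.

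In both cases the normals $(1,\nabla\eta)$ lie in a two-dimensional subspace on which $q$ vanishes. By H3, in the original coordinates, it is not spanned by real vectors. Lemma 11 gives a contradiction. □

### 4.2. Existence of the sources

Entire functions with hyperplane zeros are classical objects [17]. We need to show that their one-dimensional factors are, in our setting, transforms of probability laws, even when the directions accumulate.

**Lemma 13.** *Assume H2, and that $Z$ is a union of hyperplanes. Then $x$ has the law of $\mathrm Ex+\sum_na_ns_n$, where the $a_n$ are the distinct real normal directions of $Z$, the $s_n$ are independent and centered, and the series converges almost surely.*

**Proof.** Center $x$. By H2 and Young's inequality, $\log|F(t)|\le c(1+|t|^\rho)$, with $\rho=p/(p-1)\in(1,2)$. List the hyperplanes with multiplicity as $\nu_k\cdot t=\zeta_k$, where $\nu_k$ is a real unit vector and $\zeta_k\notin\mathbb R$. We first prove that

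$$\sum_k\frac1{|\zeta_k|\,|\operatorname{Im}\zeta_k|}<\infty.\tag{10}$$

Let $f(z)=F(ze_i)$, and let $h=\log f$ on $\mathbb R$. The function $h$ is convex, $h'(\sigma)=O(|\sigma|^{\rho-1})$ at infinity, and $\log|f(z)|\le h(\operatorname{Re}z)$. By Jensen's formula, the number of zeros within distance $2y$ of a real point $\sigma$ is at most

$$c\,[h(\sigma+4y)+h(\sigma-4y)-2h(\sigma)].$$

For $R\ge1$ and $y\le R$, the integral of this bound over $|\sigma|\le2R$ is $O(y^2R^{\rho-1})$. Each zero with $|z|\le R$ and $|\operatorname{Im}z|\le y$ is counted on an interval of length at least $2y$. So there are $O(yR^{\rho-1})$ such zeros, and none if $yR^{\rho-1}$ is small enough.

Summing over dyadic $y$ gives $\sum_{|z|\le R}|\operatorname{Im}z|^{-1}=O(R^{\rho-1}\log 2R)$. Summing over dyadic $R$ then gives $\sum(|z||\operatorname{Im}z|)^{-1}<\infty$. The zeros of $f$ are the numbers $\zeta_k/\nu_{ki}$ with $\nu_{ki}\neq0$, so adding over $i$ proves (10).

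In particular $\sum|\zeta_k|^{-2}<\infty$. Put $\mathcal E(z)=(1-z)e^z$. Hadamard's theorem on each complex line through $0$, with $F(0)=1$ and $\nabla F(0)=0$, gives

$$F(t)=\prod_k\mathcal E(\nu_k\cdot t/\zeta_k)=\prod_nf_n(a_n\cdot t),\tag{11}$$

where $f_n$ collects the factors of direction $a_n$.

Fix $n$, and choose a real $v$ orthogonal to $a_n$ and to none of the countably many other directions. Put $\beta_k=\nu_k\cdot v$. Tilt the law of $x$ by the weight $e^{\lambda v\cdot x}/F(\lambda v)$, and center it. The same factorization shows that the resulting law has Laplace transform

$$f_n(a_n\cdot t)\prod_{\beta_k\ne0}\mathcal E\Big(\frac{\nu_k\cdot t}{\zeta_k-\lambda\beta_k}\Big).\tag{12}$$

For $\beta_k\ne0$, the average $T^{-1}\int_0^T|\zeta_k-\lambda\beta_k|^{-2}d\lambda$ is at most $\pi/(T|\beta_k||\operatorname{Im}\zeta_k|)$, which tends to $0$ as $T\to\infty$. It is also at most $4/|\zeta_k|^2$ when $T|\beta_k|\le|\zeta_k|/2$. So it never exceeds $2\pi/(|\zeta_k||\operatorname{Im}\zeta_k|)$.

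By (10) and dominated convergence, $\sum_{\beta_k\ne0}|\zeta_k-\lambda\beta_k|^{-2}$ tends to $0$ along some sequence of values of $\lambda$. Along it, (12) converges locally uniformly to $f_n(a_n\cdot t)$. By Lévy's continuity theorem, $f_n(\jmath u)$ is the c.f. of a centered variable $s_n$.

Take the $s_n$ independent. By (11), $\sum a_ns_n$ converges in law to $x$. A series of independent terms that converges in law converges almost surely. □

**Theorem 14.** *Under H2 and H3, the following are equivalent:*

1. *$q(\partial)\Psi_x$ is a polynomial near the origin.*
2. *$x$ has the law of $\mathrm Ex+\sum_na_ns_n$, a finite or almost surely convergent sum, in which the scalar sources $s_n$ are independent and the $a_n$ are real roots of $q$.*

*If they hold and $N\ge2$, then $q(\partial)\Psi_x=0$.*

**Proof.** Under the first condition $G$ is a polynomial, and Lemmas 12 and 13 apply. Conversely, the second c.f. of each partial sum is annihilated by $q(\partial)$, and these functions converge uniformly near the origin. The mean contributes a linear term. □

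Adding independent Gaussian noise changes $\Psi_x$ by a polynomial. The first condition can therefore be checked on a noisy observation of $x$.

**Example 15.** The conclusion fails for $P=4$ and $q=(t_1^2-t_2^2-t_3^2-t_4^2)^2$, although this form has the same roots as the one in H3. The example is suggested by the Pólya ensembles of $2\times2$ Hermitian matrices, whose transforms factorize over eigenvalues [18].

Let $x=(\epsilon(1-R),R\omega)$, where $\epsilon$ is a uniform sign, $\omega$ is uniform on the unit sphere of $\mathbb R^3$, $R$ has density $2R$ on $[0,1]$, and all three are independent. This vector is bounded. With $r^2=t_2^2+t_3^2+t_4^2$,

$$F(t)=\frac2r\int_0^1\cosh(t_1(1-R))\sinh(rR)\,dR=\frac{2(\cosh t_1-\cosh r)}{t_1^2-r^2}.$$

Hence $K=k(t_1+r)+k(t_1-r)$, where $k(z)=\log\frac{\sinh(z/2)}{z/2}$. On such functions the wave operator is $\Box=\partial_1^2-\partial_r^2-\frac2r\partial_r$, so

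$$\Box K=-\frac2r\,[k'(t_1+r)-k'(t_1-r)].$$

This is a spherical wave, and $\Box^2K=0$.

However, $Z$ is the union of the irreducible quadrics $(t_1-2\pi\jmath l)^2=r^2$, for integers $l\ne0$, and contains no hyperplane. If $x$ had a nonconstant independent summand $as$, then $s$ would be bounded. Its Laplace transform would have a zero, by Hadamard's theorem, and $Z$ would contain a hyperplane. So $x$ contains no scalar source at all.

**Remark 16.** For $P=3$, hypothesis H3 is necessary. If $q$ vanishes on a real plane, every law carried by that plane solves (1), including the uniform law on the vertices of a triangle, which is not a mixture.

Nor can H2 be replaced by the finiteness of all exponential moments. The compound Poisson vector with jumps $(1,\cos\theta,\sin\theta)$, $\theta$ uniform, solves the wave equation. It has an atom at $0$, and no line carries any other mass. If it were an independent sum $as+y$ with $a\neq0$, then $y$ would have an atom $y_0$, and the mass on the line $y_0+\mathbb Ra$ would force $s$ to be constant.

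## 5. Concluding remarks

Three conclusions have been reached about equation (1), without assuming a mixture:

(i) It has a non-Gaussian solution if and only if $q$ has a real root. No moment is needed, and the same holds for the cumulant equations when all moments are finite.

(ii) No more than one real root can be guaranteed: for two sensors, simple roots and $N\ge3$, all the others may be prescribed freely, in conjugate pairs when they are not real.

(iii) Under H2, one equation in three variables without real linear factor, or the wave equation in four, forces a mixture of at most countably many independent sources. The squared wave equation in four variables does not.

Two questions are left open: (a) whether Theorem 14 holds for the wave equation with $P\ge5$; (b) what the weakest tail condition is under which that theorem holds.

## Appendix A

### A.1. Complex analysis

**R1** (Poincaré–Lelong, Lelong; [19,20]). For a nonzero holomorphic function $f$ on a domain of $\mathbb C^n$, the complex Hessian of $\log|f|$ is a positive constant times $(\nu_j\bar\nu_k)\,d\sigma$. Here $\nu$ is the unit normal, and $\sigma$ is the area measure, with multiplicity, on the regular part of $\{f=0\}$. The ratio $\sigma(B(w,r))/r^{2n-2}$ is nondecreasing in $r$.

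**R2** (Bishop; [19, §15.5]). A sequence of analytic hypersurfaces of a ball, with bounded areas, has a subsequence converging locally, as closed sets, to an analytic hypersurface or to the empty set.

**R3** (Hartogs; [20, Ch. I, §7]). The complement of an analytic hypersurface $Y\subset\mathbb C\times\mathbb C^n$ is pseudoconvex. Consequently, if $Y$ is nonempty and misses $\{z=z_0\}$, then $-\log\min\{|z-z_0|:(z,w)\in Y\}$ is plurisubharmonic in $w$, with $\min\emptyset=+\infty$.

### A.2. Differential equations

**R4** (Zerner; [21, Theorem 9.4.7]). Let $k$ be holomorphic in an open set with $C^1$ boundary near $t_0$, and let $q(\partial)k$ extend holomorphically near $t_0$. If the complex gradient of a defining function at $t_0$ is not a root of $q$, then $k$ extends holomorphically near $t_0$.

**R5** (Petrowsky; [21, Theorem 8.6.1]). Under H1, a distribution $k$ is real analytic wherever $q(\partial)k$ is.

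### A.3. Characteristic functions

**R6** (Landau; [22, Ch. II, §5], [23, Theorem 7.1.1]). The Laplace transform of a positive measure on $\mathbb R$ is singular at each finite endpoint of its interval of convergence. A law whose c.f. is analytic near $0$ has a finite Laplace transform near $0$; the vector case follows by Hölder's inequality.

**R7** (Ostrovskii, Zimogljad; [9,10], see also [11, Theorem 1]). If $e^\psi$ is the c.f. of a real variable, and $\psi$ is entire and satisfies (5), then the variable is Gaussian.
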